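# Fewer Pieces, Same Machines: A (9/8+ε)-Approximation for Piece-Minimizing Virtual Machine Placement on Uniform Machines

Claude

*Autonomous unpublished manuscript*

***Abstract*—A tenant whose virtual machines (VMs) are divided among several physical machines (PMs) generates network traffic. Li, Wu, Tang and Lu measure this traffic by the number of pieces into which requests are cut, and give a 2-approximation for a given set of uniform PMs. To our knowledge, the best ratio known for this problem is 6/5. For every fixed ε > 0, we give a deterministic polynomial-time (9/8+ε)-approximation that uses no extra PM and no extra capacity. If no request exceeds one PM, the algorithm also has ratio 11/8+ε for the sum of the squared piece counts. For the number of pieces on PMs with arbitrary capacities, we obtain 7/6+ε. This improves the ratio 6/5+ε for pure fixed charge transportation with uniform costs. All three bounds follow from one theorem on packing sets of different sizes under a budget.**

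***Index Terms*—Approximation algorithms, bin packing with fragmentation, fixed charge transportation, local search, set packing, virtual machine placement.**

## I. Introduction

When a data center runs few PMs, some requests must be cut into *pieces* that communicate over the network. Li, Wu, Tang and Lu [1] study how to minimize the resulting network cost (*N-cost*). A request with $K$ pieces costs $K$ under their centralized model cost function (CCF), and $K^2$ under their distributed model cost function (DCF). In the *heterogeneous case*, where requests differ in size, they obtain ratio 2 under CCF and ratio 4 under DCF.

Better bounds are known under other names. The CCF problem is bin packing with fragmentable items, for which LeCun, Mautor, Quessette and Weisser [2] give ratio $6/5$ with equal bins. With arbitrary capacities and no spare slot, it is pure fixed charge transportation with uniform costs, for which Chen, Li and Liang [3] give ratio $6/5+\varepsilon$.

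In this paper, we improve both bounds. A placement has few pieces when it consists of many groups of requests, each on its own PMs. Finding such groups is a set packing problem with two complications. First, the groups have different cardinalities, and we need a separate guarantee for each cardinality from a single solution. Second, a group may leave slots idle, and the total number of idle slots is subject to a hard budget.

Our contributions are as follows. All algorithms are deterministic and run in polynomial time for fixed $\varepsilon>0$.

(1) For $n$ requests on given uniform PMs, we exceed the minimum number of pieces by at most $(1/8+\varepsilon)n$. This gives ratio $9/8+\varepsilon$ under CCF (Theorem 3). If no request exceeds one PM, it gives ratio $11/8+\varepsilon$ under DCF (Theorem 4).

(2) For given PMs with arbitrary capacities, we obtain ratio $7/6+\varepsilon$ under CCF, with or without spare slots (Theorem 5).

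(3) Both results rest on a budgeted set packing algorithm (Theorem 2). It is a local search that keeps a separate soft budget for each cardinality, which lets the analysis scale each cardinality differently. The analysis uses a decomposition of local optima due to Wang, Yu and Yu [4].

(4) Standard techniques give two complementary results, for uniform PMs and requests no larger than a PM. Under CCF and DCF, the problem with a given number of PMs has no polynomial-time approximation scheme (PTAS) unless P = NP (Theorem 1). It has a PTAS when any number of PMs can be opened at a common price (Theorem 6).

The results are theoretical: the exponent in the running time of the local search is exponential in $1/\varepsilon$. We do not treat the third cost function of [1], E-DCF.

Section II states the problem, and Section III develops the packing algorithm. Section IV applies it to the heterogeneous case, and Section V adds the cost of PMs. Section VI discusses related work, and Section VII concludes.

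## II. Problem Statement

### A. Problem Description

The input lists $n$ requests with positive integer sizes $r_i$, and $m$ PMs with positive integer capacities $c_j$, where $\sum_i r_i\le\sum_j c_j$. The PMs are *uniform* if all $c_j$ equal $c$. For a set $S$ of requests, $r(S)$ is their total size.

*Definition 1 (Placement):* A placement consists of nonnegative integers $r_{ij}$ with $\sum_j r_{ij}=r_i$ and $\sum_i r_{ij}\le c_j$. Each positive $r_{ij}$ is a *piece*, and $K_i$ is the number of pieces of request $i$. The number of *splits* is $D=\sum_i(K_i-1)$, and $D^*$ is its minimum over all placements.

The *placement graph* is the bipartite graph on requests and PMs with one edge for each piece. In *consecutive filling*, we list the slots PM by PM and give each request an interval of the list. A request is then split once at each PM boundary inside its interval. Thus consecutive filling of $\mu$ PMs causes at most $\mu-1$ splits. On uniform PMs, it gives $K_i\le2$ whenever $r_i\le c$.

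### B. Hardness

NP-hardness is shown in [1]. We strengthen it to a gap statement, using the classical gadget for 4-Partition [6].

***Theorem 1:*** There is a constant $\gamma>0$ such that it is NP-hard to distinguish $D^*=0$ from $D^*\ge\gamma n$, even for uniform PMs and $r_i\le c$.

*Proof:* Consider 3-dimensional matching with three classes of $q$ elements. Petrank [5] shows that there are constants $\beta$ and $\gamma_0>0$ for which the following is NP-hard: given an instance in which each element lies in at most $\beta$ triples, distinguish whether it has a perfect matching or all its matchings have at most $(1-\gamma_0)q$ triples. We may assume that each element lies in some triple.

Use one PM for each triple, so $m\le\beta q$. Write numbers as eight digits in base $2mq+1$, and let $c=(1,1,1,1,q,q,q,2)$. A triple $(x_i,y_j,z_k)$ gives the request $(1,0,0,0,q-i,q-j,q-k,0)$. An element lying in $d$ triples gives one *actual* request and $d-1$ *dummy* requests:

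| Element | Actual | Dummy |
|---|---|---|
| $x_i$ | $(0,1,0,0,i,0,0,2)$ | $(0,1,0,0,i,0,0,0)$ |
| $y_j$ | $(0,0,1,0,0,j,0,0)$ | $(0,0,1,0,0,j,0,1)$ |
| $z_k$ | $(0,0,0,1,0,0,k,0)$ | $(0,0,0,1,0,0,k,1)$ |

There are $n=4m$ requests of total size $mc$, and no sum of requests produces a carry. Hence a set of requests has size $c$ exactly when it consists of a triple and one request for each of its elements, all actual or all dummy. A perfect matching therefore gives $D^*=0$.

Conversely, consider a placement with $D$ splits. Every PM is full, and at most $2D$ pieces belong to split requests. So at least $m-2D$ PMs hold only whole requests, and each of them holds one of the $m$ requests of the $x$-elements. At least $q-2D$ of these requests are actual, and the corresponding triples form a matching. In the negative case, $D\ge\gamma_0q/2\ge\gamma_0n/(8\beta)$. ■

### C. Cost Function

The two N-costs satisfy

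$$\phi^{(1)}=\sum_iK_i=n+D,\qquad \phi^{(2)}=\sum_iK_i^2\ge n+3D. \tag{1}$$

The inequality follows from $(K_i-1)(K_i-2)\ge0$, and it is an equality when all $K_i\le2$. By Theorem 1, neither cost has a PTAS on given PMs unless P = NP.

## III. Budgeted Set Packing

Let $\mathcal F$ be a family of nonempty subsets of an $N$-element ground set, each with at most 7 elements. Each $S\in\mathcal F$ has an integer *waste* $w(S)\ge0$, and $W\ge0$ is an integer budget. A *packing* is a subfamily of pairwise disjoint sets. Functions on sets extend to families by summation. A packing $A$ is *feasible* if $w(A)\le W$. We write $w_k(A)$ for the total waste of its $k$-element sets.

We use the following constants.

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $g_k$ | 22 | 20 | 16 | 12 | 9 | 6 | 3 |
| $h_k$ | 22 | 20 | 16 | 10 | 7 | 4 | 1 |
| $\tau_k=g_k/h_k$ | 1 | 1 | 1 | 6/5 | 9/7 | 3/2 | 3 |

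The search rewards a $k$-element set with $h_k$, and its guarantee is expressed through $g_k$. The applications need only the inequalities

$$\frac{g_k}{24}\ge1-\frac k8\quad(1\le k\le7),\qquad \frac{g_k}{24}\ge1-\frac{k-1}6\quad(2\le k\le7). \tag{2}$$

### A. Local Search Algorithm

For $0<\varepsilon\le1$, put $L=\lceil24/\varepsilon\rceil$, $\delta=1/L$ and $T=49^L$. An *exchange* removes a family $Y$ of at most $7T$ sets from the current packing. It then inserts a packing $X$ of at most $T$ sets, all disjoint from the remaining sets. Given budgets $B_1,\dots,B_7$, define

$$e_k(A)=\max\{0,w_k(A)-B_k\},\qquad \Phi(A)=\sum_{a\in A}h_{|a|}-\frac{L^2}{N}\sum_{k=1}^7e_k(A)^2 .$$

**Algorithm 1** Budgeted Local Search $BLS(\mathcal F,w,W)$

1. If $N<64T^2L^5$, return a largest feasible packing, found by enumeration.
2. If $W=0$, set $W\leftarrow1/2$. Multiply all wastes by $N/W$, so that the budget becomes $N$.
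3. Discard all sets with waste greater than $L$.
4. For each vector $(B_1,\dots,B_7)$ of nonnegative integer multiples of $\delta N$ with sum at most $(1+7\delta)N$:
   - (a) Set $A\leftarrow\emptyset$.
   - (b) While some exchange increases $\Phi(A)$ by at least $\delta$, apply it.
   - (c) Delete the $\lceil20\delta|A|\rceil$ sets of largest waste from $A$, and record the result.
5. Return a largest recorded packing.

Since the input wastes are integers, step 2 does not change which packings are feasible.

***Theorem 2:*** For fixed $\varepsilon\in(0,1]$, Algorithm 1 runs in polynomial time and returns a feasible packing $A^{\rm out}$ such that every feasible packing $O$ satisfies

$$|A^{\rm out}|\ge\sum_{o\in O}\frac{g_{|o|}}{24}-\varepsilon N .$$

The claim is immediate if the algorithm stops in step 1. For the rest of this section, assume $N\ge64T^2L^5$ and use the scaled wastes. We prove three lemmas and then the theorem.

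### B. Structure of a Local Optimum

Let $A$ be the packing at the end of step 4(b). The penalty in $\Phi$ acts as a price on waste. Define

$$\lambda_k=\frac{2L^2}{N}e_k(A),\qquad p(S)=h_{|S|}-\lambda_{|S|}w(S).$$

***Lemma 1:*** Every exchange applicable to $A$ satisfies $p(X)-p(Y)\le2\delta$.

*Proof:* Let $\Delta_k=w_k(X)-w_k(Y)$. By step 3, $\sum_k|\Delta_k|\le8TL$. After the exchange, the value of $e_k$ is at most $|e_k(A)+\Delta_k|$. Expanding the squares shows that $\Phi$ increases by at least

$$p(X)-p(Y)-\frac{L^2}{N}(8TL)^2\ge p(X)-p(Y)-\delta .$$

The increase is less than $\delta$, because the loop has stopped. ■

The next lemma divides the weight of each set of $A$ into *transfers* to its neighbors and a *residual*. This decomposition and its proof by unfolding into trees appear, for degree three, in Wang, Yu and Yu [4, Sections 4 and 5]. We prove the form needed here. The symbol $\Gamma$ denotes neighborhoods.

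***Lemma 2:*** Consider a bipartite graph with sides $O$ and $A$ and maximum degree at most 7. Let $\psi$ be real vertex weights, nonnegative on $A$, such that $\psi(X)\le\psi(\Gamma(X))$ for all $X\subseteq O$ with $|X|\le T$. Then there are nonnegative numbers $t_{oa}$, $s_a$ and $\eta_o$ with $\sum_o\eta_o\le\delta\psi(A)$ such that

$$\psi(a)=s_a+\sum_{o\in\Gamma(a)}t_{oa} \tag{3}$$

for every $a\in A$, and

$$\psi(o)\le\eta_o+\sum_{a\in\Gamma(o)}(t_{oa}+s_a)-\max_{a\in\Gamma(o)}s_a \tag{4}$$

for every non-isolated $o\in O$.

*Proof:* For each edge $oa$, put $t^0_{oa}=0$ and

$$t^{\ell+1}_{oa}=\max\Big\{0,\ \psi(o)-\sum_{a'\in\Gamma(o)\setminus\{a\}}\Big(\psi(a')-\sum_{o'\in\Gamma(a')\setminus\{o\}}t^\ell_{o'a'}\Big)\Big\}. \tag{5}$$

By induction, these numbers are nondecreasing in $\ell$. We first show that

$$\sum_{o\in\Gamma(a)}t^\ell_{oa}\le\psi(a)\qquad(a\in A,\ 0\le\ell\le L). \tag{6}$$

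Whenever $t^\ell_{oa}>0$, define a labelled tree $R^\ell_{oa}$. Its root has label $o$, and has one child labelled $a'$ for each $a'\in\Gamma(o)\setminus\{a\}$. Below that child, attach $R^{\ell-1}_{o'a'}$ for each $o'\in\Gamma(a')\setminus\{o\}$ with $t^{\ell-1}_{o'a'}>0$.

The *value* of a labelled tree is the weight of its $O$-labels minus the weight of its $A$-labels, counted with multiplicity. By (5) and induction, $R^\ell_{oa}$ has value $t^\ell_{oa}$.

Fix $a$ and $\ell\le L$, and join all the trees $R^\ell_{oa}$ under a new root labelled $a$. The resulting tree has value $\sum_ot^\ell_{oa}-\psi(a)$. It has at most $7\sum_{i<L}36^i\le T$ nodes with labels in $O$. Let $X_j\subseteq O$ and $Z_j\subseteq A$ be the sets of labels that occur at least $j$ times.

For any edge $o'a'$ of the graph, each node labelled $o'$ has a tree neighbor labelled $a'$. Each node labelled $a'$ has at most one tree neighbor labelled $o'$. Hence $a'$ occurs at least as often as $o'$, and so $\Gamma(X_j)\subseteq Z_j$. The value of the tree is therefore

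$$\sum_{j\ge1}\big(\psi(X_j)-\psi(Z_j)\big)\le\sum_{j\ge1}\big(\psi(X_j)-\psi(\Gamma(X_j))\big)\le0,$$

which proves (6).

By (6), $\sum_{oa}t^L_{oa}\le\psi(A)$. So some $\ell<L$ satisfies $\sum_{oa}(t^{\ell+1}_{oa}-t^\ell_{oa})\le\delta\psi(A)$. Take $t=t^\ell$ and define $s_a$ by (3). Then $s_a\ge0$ by (6).

For isolated $o$, put $\eta_o=0$. Otherwise, choose $a\in\Gamma(o)$ with the largest $s_a$, and put $\eta_o=t^{\ell+1}_{oa}-t^\ell_{oa}$. Now (5) gives

$$\psi(o)\le\eta_o+t_{oa}+\sum_{a'\in\Gamma(o)\setminus\{a\}}(s_{a'}+t_{oa'}),$$

which is (4). ■

### C. Charging Inequality

In addition to its transfers, a $k$-element set of $A$ with residual $s$ will pay each of its neighbors

$$\kappa_k(s)=\frac{24-g_k+\tau_ks}{k}.$$

The next lemma shows that these payments suffice.

***Lemma 3:*** Let $1\le d\le j\le7$ and $k_1,\dots,k_d\in\{1,\dots,7\}$. If $s_1\ge\dots\ge s_d\ge0$ and $s_i\le h_{k_i}$ for all $i$, then

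$$\sum_{i=1}^d\kappa_{k_i}(s_i)\ge\min\Big\{g_j,\ g_j-h_j+\sum_{i=2}^ds_i\Big\}.$$

*Proof:* Let $f$ be the nondecreasing function on $[0,22]$ that linearly interpolates the first row of the following table.

| $s$ | 0 | 4 | 6 | 7 | 8 | 10 | 16 | 22 |
|---|---|---|---|---|---|---|---|---|
| $f(s)$ | 2 | 4 | 4 | 14/3 | 16/3 | 6 | 8 | 11 |
| $\kappa_2(s)=2+s/2$ | 2 | 4 | 5 | 11/2 | 6 | 7 | 10 | 13 |
| $\kappa_3(s)=(8+s)/3$ | 8/3 | 4 | 14/3 | 5 | 16/3 | 6 | 8 | |
| $\kappa_4(s)=3+3s/10$ | 3 | 21/5 | 24/5 | 51/10 | 27/5 | 6 | | |
| $\kappa_6(s)=3+s/4$ | 3 | 4 | 9/2 | 19/4 | | | | |

Moreover, $\kappa_1(s)=2+s$ is at least $\kappa_2(s)$. Both $\kappa_5(s)=3+9s/35$ and $\kappa_7(s)=3+3s/7$ are at least $\kappa_6(s)$. Each $\kappa_k$ is affine, so the table shows that $\kappa_k\ge f$ on $[0,h_k]$. It therefore suffices to bound $F=\sum_if(s_i)$. The first row also gives:

- (i) $f(s)\ge\max\{2,s/2\}$.
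- (ii) $f(s)\ge\min\{6,1+s/2\}$.
- (iii) $f(s)\ge\min\{4,s\}$.
- (iv) $f(s)\ge2s/3$ on $[0,8]$, and $f(s)=(8+s)/3$ on $[8,16]$.

*Case 1: $d=1$.* By (i), $F\ge2\ge g_j-h_j$.

*Case 2: $d\ge2$ and $j\ge4$.* Here $g_j\le12$ and $g_j-h_j=2$. If $d\ge3$ and $s_3\ge4$, then $F\ge12$ by (iii). Otherwise, (iii) gives $f(s_i)\ge s_i$ for all $i\ge3$. By (ii),

$$F\ge2f(s_2)+\sum_{i\ge3}s_i\ge\min\{12,2+s_2\}+\sum_{i\ge3}s_i\ge\min\Big\{12,\ 2+\sum_{i\ge2}s_i\Big\}.$$

*Case 3: $d=2$ and $j\le3$.* Here $g_j=h_j$, and $F\ge2f(s_2)\ge s_2$ by (i).

*Case 4: $d=j=3$.* We need $F\ge\min\{16,s_2+s_3\}$, and we have $F\ge2f(s_2)+f(s_3)$. We apply (iv). If $s_3\ge8$, then $F\ge16$. If $s_2\le8$, then $F\ge(4s_2+2s_3)/3\ge s_2+s_3$. Otherwise $s_3<8<s_2$. Put $x=\min\{s_2,16-s_3\}$, which lies in $[8,16]$. Since $x+s_3\le16$,

$$F\ge2f(x)+f(s_3)\ge\frac{16+2(x+s_3)}3\ge x+s_3=\min\{16,s_2+s_3\}.\qquad■$$

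### D. Proof of Theorem 2

*Running time.* The number of vectors in step 4 depends only on $\varepsilon$. The potential starts at 0 and never exceeds $22N$, so each run makes at most $22NL$ exchanges. Each exchange is found among $N^{O(T)}$ candidates.

*Feasibility.* At the end of step 4(b), $\Phi(A)\ge0$, so $\sum_ke_k(A)^2\le22\delta^2N^2$. By the Cauchy–Schwarz inequality, $\sum_ke_k(A)\le\sqrt{154}\,\delta N<13\delta N$. Hence $w(A)\le(1+20\delta)N$. Step 4(c) leaves waste at most $(1-20\delta)(1+20\delta)N\le N$. Every recorded packing is thus feasible.

*Cardinality.* Let $O^*$ be a feasible packing, and let $O$ consist of its sets that survive step 3. At most $\delta N$ sets are lost. Consider the run in which $B_k$ is $w_k(O)$ rounded up to a multiple of $\delta N$, and let $A$ be its packing at the end of step 4(b). If $\lambda_k>0$, then $w_k(A)>B_k\ge w_k(O)$. Therefore

$$\lambda_k\big(w_k(A)-w_k(O)\big)\ge0\qquad\text{for each }k. \tag{7}$$

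Join $o\in O$ to $a\in A$ when they intersect. A set that belongs to both packings has one vertex on each side. The degree of each vertex is at most the cardinality of its set. Put

$$\psi(o)=p(o)-2\delta,\qquad\psi(a)=\max\{p(a),0\}.$$

On both sides, $\psi(S)\le h_{|S|}$. Lemma 1 with $X=\emptyset$ and $Y=\{a\}$ gives $\psi(a)\le p(a)+2\delta$. For nonempty $X\subseteq O$ with $|X|\le T$, Lemma 1 with $Y=\Gamma(X)$ gives

$$\psi(X)\le p(X)-2\delta\le p(\Gamma(X))\le\psi(\Gamma(X)).$$

So Lemma 2 applies, with $s_a\le h_{|a|}$ and $\sum_o\eta_o\le22\delta N$.

Let $o\in O$ have $j$ elements. Since $\psi(o)\le h_j$ and $\tau_j\ge1$,

$$\tau_j\psi(o)\le\min\{g_j,\ \psi(o)+g_j-h_j\}.$$

Substitute (4), move the nonnegative terms $\eta_o$ and $t_{oa}$ outside the minimum, and apply Lemma 3. This yields

$$\tau_{|o|}\psi(o)\le\eta_o+\sum_{a\in\Gamma(o)}\big(t_{oa}+\kappa_{|a|}(s_a)\big). \tag{8}$$

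Inequality (8) also holds for isolated $o$, because then $\psi(o)\le0$.

A set $a\in A$ with $k$ elements has at most $k$ neighbors. By (3) and $\tau_k\ge1$, its total contribution to the right sides of (8) is at most

$$\psi(a)-s_a+k\kappa_k(s_a)\le\tau_k\psi(a)+24-g_k .$$

Now sum (8) over $O$ and replace $\psi$ by $p$. Since $\tau_k\le3$, the replacement costs at most $6\delta$ for each of at most $2N$ vertices. We obtain

$$\sum_{o\in O}\tau_{|o|}p(o)\le\sum_{a\in A}\big(\tau_{|a|}p(a)+24-g_{|a|}\big)+34\delta N .$$

For a $k$-element set $S$, we have $\tau_kp(S)=g_k-\tau_k\lambda_kw(S)$. Hence

$$\sum_{o\in O}g_{|o|}\le24|A|-\sum_k\tau_k\lambda_k\big(w_k(A)-w_k(O)\big)+34\delta N\le24|A|+34\delta N .$$

The last step is the reason for the separate budgets. Inequality (7) holds for each $k$, so it may be multiplied by the unequal factors $\tau_k$.

Finally, step 4(c) deletes at most $20\delta N+1\le21\delta N$ sets. The total loss against $\sum_{o\in O^*}g_{|o|}/24$ is at most $(1+34/24+21)\delta N\le\varepsilon N$. ■

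## IV. Heterogeneous Case

We now minimize the N-cost on given PMs. The PMs are uniform in parts A and B.

### A. Centralized Model Cost Function

A set $S$ of requests needs $\mu(S)=\lceil r(S)/c\rceil$ PMs of its own. Its waste is the number of slots that it leaves idle, and the budget is the total spare capacity:

$$w(S)=c\,\mu(S)-r(S),\qquad W=mc-\sum_ir_i .$$

**Algorithm 2** Packing-based Placement $PBP(m,c,r_1,\dots,r_n)$

1. If $\sum_i\lceil r_i/c\rceil\le m$, give each request $\lceil r_i/c\rceil$ PMs of its own, and stop.
2. Let $\mathcal F$ contain all nonempty sets of at most 7 requests. Compute $A\leftarrow BLS(\mathcal F,w,W)$.
3. Fill the PMs consecutively. Place the sets $S\in A$ one after another, each followed by $w(S)$ idle slots. Then place the remaining requests.

***Theorem 3:*** For uniform PMs and fixed $\varepsilon\in(0,1]$, Algorithm 2 returns in polynomial time a placement with

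$$D\le D^*+(1/8+\varepsilon)n .$$

In particular, it has approximation ratio $9/8+\varepsilon$ under CCF.

*Proof:* Every placement has $K_i\ge\lceil r_i/c\rceil$, so a placement returned in step 1 is optimal. Assume that step 1 does not apply. Then every placement has more than $m$ pieces.

Step 3 uses $\sum_ir_i+w(A)\le mc$ slots, so it is feasible. Splits occur only at the ends of the $m$ PMs, at most one at each end. Each set of $A$, together with its idle slots, finishes at the end of a different PM, and no split occurs there. Hence

$$D\le m-|A|. \tag{9}$$

Take a placement with $D^*$ splits. While some PM is empty, another PM holds at least two pieces, and we move one of them to the empty PM. This changes no $K_i$, so we may assume that no PM is empty.

The placement graph has $n+m$ vertices and $n+D^*$ edges. It therefore has at least $m-D^*$ components, and each contains a request. Their request sets form a partition $P$. The component of $S\in P$ has at least $\mu(S)$ PMs, so $w(P)\le W$.

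The parts with at most 7 requests thus form a feasible packing. Every other part has $1-|S|/8\le0$. By Theorem 2 and (2),

$$|A|\ge\sum_{S\in P}\Big(1-\frac{|S|}8\Big)-\varepsilon n\ge m-D^*-(1/8+\varepsilon)n .$$

Together with (9), this proves the bound on $D$. The ratio follows because the optimal CCF cost is $n+D^*\ge n$. ■

### B. Distributed Model Cost Function

***Theorem 4:*** For uniform PMs with all $r_i\le c$, Algorithm 2 run with accuracy $\varepsilon/3$ has approximation ratio $11/8+\varepsilon$ under DCF.

*Proof:* Every request receives at most two pieces. By (1) and Theorem 3, the cost is $n+3D\le n+3D^*+(3/8+\varepsilon)n$. By (1), the optimal cost is at least $n+3D^*\ge n$. ■

### C. PMs with Different Capacities

When capacities differ, a group must specify its PMs, so the PMs join the ground set. Sort them so that $c_1\ge\dots\ge c_m$. For each $m'\le m$ with $\sum_{j\le m'}c_j\ge\sum_ir_i$, proceed as follows.

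Let $U$ consist of the requests and the first $m'$ PMs, so that $N=n+m'$. For $S\subseteq U$, let $w(S)$ be the capacity of its PMs minus the size of its requests. Run Algorithm 1 with accuracy $\varepsilon/2$ and budget $W=w(U)$, on the nonempty sets with $|S|\le7$ and $w(S)\ge0$. Apply consecutive filling within each set of the returned packing $A$, and within the set $R$ of uncovered elements. Return the best placement over all $m'$.

***Theorem 5:*** For arbitrary capacities and fixed $\varepsilon\in(0,1]$, this algorithm runs in polynomial time and has approximation ratio $7/6+\varepsilon$ under CCF.

*Proof:* Algorithm 1 is called at most $m$ times. Each placement is feasible because $w(R)=W-w(A)\ge0$. A nonempty set $S$ with $w(S)\ge0$ contains a PM, and its consecutive filling has at most $|S|-1$ pieces. The placement thus has at most $N-|A|$ pieces.

Suppose that an optimal placement, with $OPT$ pieces, uses exactly $m'$ PMs. We may move the contents of its $j$th largest PM to PM $j$, for all $j$ at once. So assume that it uses the first $m'$ PMs, and consider this value of $m'$.

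Let $P$ be the partition of $U$ into components of the placement graph. Each part has nonnegative waste and at least two elements, and $w(P)=W$. Counting edges gives

$$OPT\ge\sum_{S\in P}(|S|-1)=N-|P|\ge N/2 .$$

The parts with at most 7 elements form a feasible packing, and larger parts have $1-(|S|-1)/6<0$. By Theorem 2 and (2), $|A|\ge|P|-(N-|P|)/6-\varepsilon N/2$. Therefore

$$N-|A|\le\frac76(N-|P|)+\frac{\varepsilon N}2\le\Big(\frac76+\varepsilon\Big)OPT.\qquad■$$

The lower bound on $OPT$ uses only the placement graph, so it also holds for fractional pieces. When $\sum_ir_i=\sum_jc_j$, Theorem 5 therefore gives ratio $7/6+\varepsilon$ for pure fixed charge transportation with uniform costs.

## V. General Case

Now suppose that any number of uniform PMs may be opened, at a rational price $\rho\ge0$ each, and that all $r_i\le c$. The objective is the N-cost plus the price of the opened PMs. A binary search heuristic is proposed for this case in [1]. Here a few extra PMs are affordable, so linear grouping [7] applies, in the spirit of the schemes for fragmentable items in [8].

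***Theorem 6:*** Under CCF and under DCF, this problem has a PTAS, with $\rho$ part of the input.

*Proof:* Let $\alpha=1$ for CCF and $\alpha=3$ for DCF. For a nonempty set $S$ of requests, put

$$C(S)=|S|+\alpha(\mu(S)-1)+\rho\,\mu(S).$$

Consecutive filling places $S$ at cost at most $C(S)$. Conversely, a component of a placement graph with request set $S$ has at least $\mu(S)$ PMs, and hence at least $\mu(S)-1$ splits. By (1), it costs at least $C(S)$. So $OPT$ is the minimum of $\sum_{S\in P}C(S)$ over all partitions $P$ of the requests.

Let $m_1=\lceil\sum_ir_i/c\rceil$, so that $OPT\ge n+\rho m_1$. Fix $\varepsilon\in(0,1)$. If $m_1\le\varepsilon n$, the partition with one part costs at most $(1+3\varepsilon)OPT$. Otherwise, put $\sigma=\lfloor\varepsilon^2n\rfloor\le\varepsilon m_1$. If $\sigma=0$, then $n<1/\varepsilon^2$, and we enumerate all partitions.

If $\sigma\ge1$, sort the requests by nonincreasing size, and give each of the first $\sigma$ its own PM. Divide the others into consecutive groups of $\sigma$, the last possibly shorter. Round each size up to the largest in its group. At most $n/\sigma\le2/\varepsilon^2$ distinct sizes remain. Dynamic programming over their multiplicity vectors, removing one part at a time, finds an optimal partition of the rounded requests in $n^{O(1/\varepsilon^2)}$ operations.

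The rounded size of request $i$ is at most $r_{i-\sigma}$. The function $C$ is nondecreasing in the sizes, and deleting a request lowers the cost of a partition by at least 1. The rounded optimum is thus at most $OPT-\sigma$. The total cost is at most $OPT-\sigma+\sigma(1+\rho)\le(1+\varepsilon)OPT$. ■

## VI. Related Work

The placement model and its cost functions come from [1]. Bin packing with item fragmentation was studied earlier by Menakerman and Rom [9]. Shachnai, Tamir and Yehezkely [8] give dual and asymptotic approximation schemes. Such schemes use larger or additional bins, and Theorem 1 rules out a scheme for the number of pieces when neither is allowed.

The closest approximation results are the ratio $6/5$ of [2] and the ratio $6/5+\varepsilon$ of [3]. Counting pieces through components, and looking for many small self-contained groups, are ideas from this line of work. For requests no larger than a PM, the bound of [2] also implies ratio $8/5$ under DCF, by (1) and consecutive refilling of each component. Theorem 4 improves this bound as well. APX-hardness for arbitrary capacities is shown in [3].

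For unweighted packing of sets with at most $k$ elements and no budget, Hurkens and Schrijver [10] obtain ratio $k/2+\varepsilon$ by bounded exchanges. Theorem 2 attains the corresponding fractions $2/3$ and $1/2$ for three- and four-element sets simultaneously and under a budget, up to an additive $\varepsilon N$. Cygan [11] and Fürer and Yu [12] reach $(k+1)/3+\varepsilon$ with larger exchanges. Their guarantee is governed by the largest cardinality and does not cover a budget.

Guiding a set packing search by modified weights goes back to Berman [13], and quadratic penalties are a classical way to obtain multipliers. Lemma 2 adapts the analysis of weighted 3-set packing in [4]. The ingredients added here are the separate budgets for the cardinalities, the scaling that they permit, and the charging inequality of Lemma 3.

## VII. Conclusion

On given PMs, the number of pieces can be approximated within $9/8+\varepsilon$ for uniform capacities, and within $7/6+\varepsilon$ for arbitrary capacities. For uniform PMs and requests no larger than a PM, DCF can be approximated within $11/8+\varepsilon$. We do not claim that these ratios are optimal. Unless P = NP, Theorem 1 bounds the best ratios away from 1, but their values remain open. A natural next step is to make the larger exchanges of [11], [12] work with mixed cardinalities and a budget.

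## References

[1] X. Li, J. Wu, S. Tang, and S. Lu. Let's stay together: Towards traffic aware virtual machine placement in data centers. In *INFOCOM*, 2014.

[2] B. LeCun, T. Mautor, F. Quessette, and M.-A. Weisser. Bin packing with fragmentable items: Presentation and approximations. *Theoretical Computer Science*, 602:50–59, 2015.

[3] Y. Chen, S. Li, and Z. Liang. Complexity and approximation algorithms for fixed charge transportation problems. arXiv:2504.18037, 2025.

[4] C. Wang, D. Yu, and W. Yu. A (3/2+ε)-approximation for weighted 3-set packing. arXiv:2611.28541, 2026.

[5] E. Petrank. The hardness of approximation: Gap location. *Computational Complexity*, 4:133–157, 1994.

[6] M. R. Garey and D. S. Johnson. *Computers and Intractability*. W. H. Freeman, 1979.

[7] W. Fernandez de la Vega and G. S. Lueker. Bin packing can be solved within 1+ε in linear time. *Combinatorica*, 1:349–355, 1981.

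[8] H. Shachnai, T. Tamir, and O. Yehezkely. Approximation schemes for packing with item fragmentation. *Theory of Computing Systems*, 43:81–98, 2008.

[9] N. Menakerman and R. Rom. Bin packing with item fragmentation. In *WADS*, 2001.

[10] C. A. J. Hurkens and A. Schrijver. On the size of systems of sets every t of which have an SDR, with an application to the worst-case ratio of heuristics for packing problems. *SIAM Journal on Discrete Mathematics*, 2:68–72, 1989.

[11] M. Cygan. Improved approximation for 3-dimensional matching via bounded pathwidth local search. In *FOCS*, 2013.

[12] M. Fürer and H. Yu. Approximate the k-set packing problem by local improvements. arXiv:1307.2262, 2013.

[13] P. Berman. A d/2 approximation for maximum weight independent set in d-claw free graphs. In *SWAT*, 2000.
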